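\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Short Proofs of Centralization Bounds for Block Building}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the three main theorems of Bahrani,
Garimidi, and Roughgarden on block producers with unequal rewards.
\begin{enumerate}
\item Their bound on equilibrium market shares in a staking game with
  a common linear cost is a sum of first-order conditions.
\item Their upper and lower bounds on the time until the best-paid
  producer holds a given share of the stake, when rewards are fixed
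  and fully reinvested, follow from one application of Chebyshev's
  inequality. We recover the original constants for any number of
  producers, with no coupling and no continuous-time process.
\item Their $1+O(1/\log k)$ bound on the ratio of proposers' expected
  rewards follows from a telescoping sum. Here $k\ge2$ builders with
  i.i.d.\ monotone-hazard-rate values bid in a first-price auction,
  and a builder's value stochastically dominates any proposer's.
\end{enumerate}
The second proof is our main contribution. It rests on a one-sided
version of a known martingale from the study of reinforced random
walks.
\end{abstract}

\section{Introduction}\label{s:intro}

\paragraph{Unequal rewards and concentrated stake.}
A proof-of-stake protocol hands out the right to produce blocks in
proportion to stake. That right is worth more to some block producers
(BPs) than to others, for instance to those who see private
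transactions. A better-paid BP has more reason to stake and more income
to reinvest, so stake tends to flow toward it. Proposer-builder
separation tries to remove the advantage by letting whoever is selected
auction the block to specialists.

\paragraph{Three quantitative theorems.}
Bahrani, Garimidi, and Roughgarden~\cite{BGR} turned each part of this
story into a theorem: one on equilibrium stakes, one on the speed at
which reinvestment concentrates stake, and one on the effect of the
auction. The second has by far the longest proof. That proof couples
two staking processes by induction in order to reduce to two BPs,
embeds the resulting urn in continuous time, imports the mean and
variance of a Yule process, and converts continuous time back into a
number of blocks.

\paragraph{Goal of this paper.}
We ask how much of this machinery is needed.
\begin{enumerate}
\item Can the speed of concentration be bounded by working directly
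  with the given process, at no cost in the constants?
\item Do the other two theorems have similarly direct proofs?
\end{enumerate}

\subsection{Overview of Results}

Both answers are yes. We take the theorems in their original order, and
the three sections can be read independently.
\begin{enumerate}
\item Section~\ref{s:econ} proves the tight bound on market shares in
  the staking game with a common linear cost (Theorem~\ref{t:share}).
  Adding $k$ first-order conditions replaces the potential function
  and the monotonicity lemma of~\cite{BGR}. One degenerate endpoint of
  the original tightness statement holds only as a limit, as we
  explain there.

\item Section~\ref{s:prob} proves the bounds on the time to
  centralization under full reinvestment (Theorem~\ref{t:time}). As
  in~\cite{BGR}, the upper bound needs a unique best-paid BP, and the
  lower bound needs rewards that are not all equal. The idea is to
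  credit the winner of each block with the reciprocal of its stake.
  All BPs then receive the same expected credit, while a BP's total
  credit is essentially the logarithm of its growth divided by its
  reward. Both halves of the theorem come from one lemma of this kind,
  with the roles of the two sides exchanged.

\item Section~\ref{s:pbs} bounds the ratio of two proposers' expected
  rewards by $H_{k+1}/(H_k-1)$, where $H_k=\sum_{j=1}^k 1/j$
  (Theorem~\ref{t:pbs}). The assumptions are those of~\cite{BGR}:
  $k\ge2$ builders with i.i.d.\ monotone-hazard-rate values bid at
  equilibrium, and no proposer is better at building than they are.
  The proof needs neither a concavity theorem for order statistics nor
  a comparison with the exponential distribution.
\end{enumerate}
Beyond elementary probability, the only outside result used in these
proofs is the textbook description of first-price auction equilibria in
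Section~\ref{s:pbs}.

\subsection{Related Work}

\paragraph{Contests.}
The staking game is a Tullock contest~\cite{tullock} with unequal
prizes, a setting analyzed by Hillman and Riley~\cite{HR}. The proof
in~\cite{BGR} goes through the optimization problem of Johari and
Tsitsiklis~\cite{JT}. We use the first-order conditions in the form
given by Arnosti and Weinberg~\cite{AW}, who compare them across miners
to bound market shares from below. Lemma~\ref{l:eq} is their
characterization in different notation.

\paragraph{Urns and reinforced walks.}
With equal rewards, stake shares are martingales; see Ro\c{s}u and
Saleh~\cite{RS}. With unequal rewards, the stakes form an unbalanced
P\'olya urn. Janson~\cite{janson} describes the limiting behavior of
such urns using the continuous-time embedding of Athreya and
Karlin~\cite{AK}. The argument in~\cite{BGR}, the only earlier proof of
Theorem~\ref{t:time} that we know of, uses the same embedding.

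Summing reciprocal weights is an established alternative, and the work
closest to ours in method is that of Tarr\`es~\cite{tarres}. His
Section~1.1.1 presents the resulting martingale for a two-color urn,
bounds it in $L^2$, and deduces the relative growth rates of the
colors. His Section~2 applies Doob's and Chebyshev's inequalities to
such sums, with unspecified constants. Our contribution is to show that
a one-sided version, applied to a fictitious stake, handles any number
of BPs and gives both thresholds of~\cite{BGR} with their stated error
probability.

\paragraph{Order statistics.}
The auction bound in~\cite{BGR} uses Watt's theorem~\cite{watt} that,
under a monotone hazard rate, the expected second-highest value is
concave in the sample size. We use the easier fact that the expected
gap between the top two values is nonincreasing. This fact appears in
Li~\cite{li} and Tsirelson~\cite{tsirelson}, and the latter also
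contains the integral formula~\eqref{eq:gap} through which we rederive
it.

\section{The Model}\label{s:model}

All models in this paper are those of~\cite{BGR}. There are $n\ge2$
BPs, with \emph{reward multipliers}
$\mu_1\ge\mu_2\ge\cdots\ge\mu_n=1$, and there is a \emph{base reward}
$r>0$. When the stakes are $\pi_1,\dots,\pi_n$, the next block goes to
BP~$i$ with probability equal to its \emph{share}
\[
x_i=\frac{\pi_i}{\pi_1+\cdots+\pi_n},
\]
and in that case BP~$i$ earns $\mu_i r$. The BPs choose their stakes
strategically in Section~\ref{s:econ} and accumulate them over time in
Section~\ref{s:prob}.

\section{Centralization at Equilibrium}\label{s:econ}

\subsection{The Staking Game}

Staking costs $c>0$ per unit. Each BP~$i$ picks $\pi_i\ge0$ and
receives the payoff $\mu_i r x_i-c\pi_i$. If nobody stakes, all payoffs
are zero. An \emph{equilibrium} is a pure Nash equilibrium of this
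game. The following description is standard, and Appendix~\ref{a:eq}
gives its short proof.

\begin{lemma}[Equilibrium Conditions~\cite{AW}]\label{l:eq}
The game has exactly one equilibrium. Its share vector $\hat x$ is the
only probability vector $x$ such that, for some $\lambda>0$,
\begin{equation}\label{eq:foc}
\mu_i(1-x_i)\le\lambda\quad\text{for all $i$, with equality if $x_i>0$.}
\end{equation}
\end{lemma}

\subsection{Bounding Market Shares}

\begin{definition}[$(\gamma,k)$-Competitive~\cite{BGR}]
Let $\gamma\in[0,1]$ and let $k\ge1$ be an integer. A set of $n>k$ BPs
is \emph{$(\gamma,k)$-competitive} if $\mu_{k+1}\ge\gamma\mu_1$.
\end{definition}

\begin{theorem}[Largest Market Share; Theorem 3.3 of \cite{BGR}]\label{t:share}
\leavevmode
\begin{itemize}
\item[(a)] In a $(\gamma,k)$-competitive set, every BP $i$ has
  $\hat x_i\le 1-\gamma k/(k+\gamma)$.
\item[(b)] For all $\gamma\in(0,1]$ and $k\ge1$, some
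  $(\gamma,k)$-competitive set attains this bound with $i=1$.
\end{itemize}
\end{theorem}

The statement in~\cite{BGR} also includes $\gamma=0$ in part~(b). There
the bound equals $1$ and cannot be attained, because $\lambda>0$
in~\eqref{eq:foc}. It is approached by the examples for $\gamma>0$ as
$\gamma\to0$.

\begin{proof}
For (a), we may assume $\hat x_i>0$. Put $y=1-\hat x_i$ and choose $k$
indices $j\ne i$ from $\{1,\dots,k+1\}$. By~\eqref{eq:foc}, each
satisfies
\[
\gamma\mu_1(1-\hat x_j)\le\mu_j(1-\hat x_j)\le\lambda=\mu_i y\le\mu_1y.
\]
These $k$ BPs have total share at most $y$, so adding the inequalities
gives $\gamma(k-y)\le ky$. That is, $y\ge\gamma k/(k+\gamma)$.

For (b), take $\mu_1=1/\gamma$ and $k$ further BPs with multiplier $1$.
Give each of the latter the share $\gamma/(k+\gamma)$, and give BP~1
the rest. Then~\eqref{eq:foc} holds with $\lambda=k/(k+\gamma)$.
\end{proof}

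\section{Centralization in the Long Run}\label{s:prob}

\subsection{Reinvesting Rewards}

Now every BP starts with a positive stake and adds all of its earnings
to it. Write $\pi_{i,t}$ and $x_{i,t}$ for the stake and the share of
BP~$i$ just before block $t=1,2,\dots$, and $\F_t$ for the history up
to that moment. Given $\F_t$, block $t$ goes to BP~$i$ with probability
$x_{i,t}$, and the winner's stake grows by $\mu_i r$.

Let $\pi_{-1,t}=\sum_{i\ne1}\pi_{i,t}$ be the combined stake of BP~1's
rivals. Abbreviate the initial values by $\pi_1=\pi_{1,1}$ and
$\pi_{-1}=\pi_{-1,1}$, and set
\[
\rho=\frac{\pi_{-1}}{\pi_1},\qquad
\beta=\max\left\{\frac{\mu_1r}{\pi_1},\frac{\mu_2r}{\pi_{-1}}\right\}.
\]

\subsection{Bounding the Time to Centralization}

\begin{theorem}[Time to Centralization; Theorem 4.2 of \cite{BGR}]\label{t:time}
Let $\eps\in(0,1)$, and put $\theta=(1-\eps)/\eps$, $A=3\rho\theta$,
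and $B=\rho\theta/3$.
\begin{itemize}
\item[(a)] If $\mu_1>\mu_2$, then $\Pr(x_{1,t}<1-\eps)<8\beta$ for every
\[
t>T_+:=\frac{3}{2\mu_2r}\left(\pi_1A^{\frac{\mu_1}{\mu_1-\mu_2}}
 +\pi_{-1}A^{\frac{\mu_2}{\mu_1-\mu_2}}\right).
\]
\item[(b)] If $\mu_1>\mu_n$, then $\Pr(x_{1,t}\ge1-\eps)<8\beta$ for every
\[
t<T_-:=\frac{1}{2\mu_1r}\left(\pi_1B^{\frac{\mu_1}{\mu_1-\mu_n}}
 +\pi_{-1}B^{\frac{\mu_n}{\mu_1-\mu_n}}-2(\pi_1+\pi_{-1})\right).
\]
\end{itemize}
\end{theorem}

The strict inequalities between multipliers are implicit in~\cite{BGR},
since the exponents are otherwise undefined. So is $\eps<1$, which says
that the target share $1-\eps$ is positive.

The proof uses one lemma about a competition between two sides.

\begin{definition}[Race]
Fix $a,b,u,v>0$. A \emph{race} is a process $(U_t,V_t)_{t\ge1}$,
adapted to a filtration $(\F_t)$, that starts at $(u,v)$ and at each
step moves by $(a,0)$ (the first side wins) or by $(0,b)$ (the second
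side wins). It \emph{favors the first side} if, given $\F_t$, that side
always wins step $t$ with probability at least $U_t/(U_t+V_t)$.
Favoring the second side is defined symmetrically.
\end{definition}

\begin{lemma}[Race Lemma]\label{l:race}
Suppose that a race favors the first side and that
$\max\{a/u,b/v\}\le\beta\le1/8$. Then for each $t\ge1$, with
probability greater than $1-8\beta$,
\begin{equation}\label{eq:race}
\left(\frac{2U_t}{u}\right)^{1/a}\ge\left(\frac{2V_t}{3v}\right)^{1/b}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_s=1/U_s$ if the first side wins step $s$, and
$\Delta_s=-1/V_s$ otherwise. Since the first side is favored,
$\E[\Delta_s\mid\F_s]\ge0$. Put $\sigma=1/a+1/b$.

Whatever the order of the wins, the positive $\Delta_s$ run through
$\frac1u,\frac1{u+a},\frac1{u+2a},\dots$ and the negative ones run
through $-\frac1v,-\frac1{v+b},-\frac1{v+2b},\dots$. Comparing sums
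with integrals, we have on every outcome
\begin{align}
\sum_{s<t}\Delta_s&\le\frac1u+\frac1a\ln\frac{U_t}{u}-\frac1b\ln\frac{V_t}{v},
\label{eq:sum}\\
\sum_{s<t}\Delta_s^2&\le\frac1{u^2}+\frac1{au}+\frac1{v^2}+\frac1{bv}
\le(\beta^2+\beta)\left(\frac1{a^2}+\frac1{b^2}\right)\le\frac98\beta\sigma^2.
\label{eq:squares}
\end{align}
Let $M_t=\sum_{s<t}\bigl(\Delta_s-\E[\Delta_s\mid\F_s]\bigr)$. Its terms
are martingale differences, hence orthogonal, and centering does not
increase a second moment. So~\eqref{eq:squares} gives
$\E[M_t^2]\le\frac98\beta\sigma^2$.

If~\eqref{eq:race} fails, then~\eqref{eq:sum} and $1/u\le1/(8a)$ give
\[
M_t\le\sum_{s<t}\Delta_s<-\frac{\ln2-1/8}{a}-\frac{\ln(3/2)}{b}<-\frac25\sigma,
\]
because both numerators exceed $2/5$. By Chebyshev's inequality, this
has probability at most
$\frac98\cdot\frac{25}{4}\beta=\frac{225}{32}\beta<8\beta$.
\end{proof}

To apply the lemma, we keep the books as if all of BP~1's rivals earned
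the same reward $b$. The blocks themselves are still assigned by the
true process.

\begin{proof}[Proof of Theorem~\ref{t:time}]
We may assume $\beta\le1/8$, since otherwise $8\beta>1$. Set $u=\pi_1$,
$v=\pi_{-1}$, and $a=\mu_1r$. Set $b=\mu_2r$ in part~(a) and $b=\mu_nr$
in part~(b). In both cases $a>b$ and $\max\{a/u,b/v\}\le\beta$.
Consider the race
\[
U_t=\pi_{1,t},\qquad
V_t=v+b\cdot\#\{\text{blocks before $t$ not won by BP~1}\}.
\]
The first side wins step $t$ with conditional probability
$U_t/(U_t+\pi_{-1,t})$, and $x_{1,t}\ge1-\eps$ if and only if
$U_t\ge\theta\pi_{-1,t}$. Each of the first $t-1$ steps adds $a$ or $b$
to the total, and $v\ge b$, so
\begin{equation}\label{eq:count}
bt\le U_t+V_t\le u+v+at.
\end{equation}

\emph{Part (a).} No rival earns more than $b$ per block, so
$V_t\ge\pi_{-1,t}$ and the race favors the first side. Define $z>0$ by
$V_t=\frac32vz^b$. By the Race Lemma, $U_t\ge\frac12uz^a$ with
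probability greater than $1-8\beta$. Suppose that this event occurs and
that $x_{1,t}<1-\eps$. Then $U_t<\theta V_t$, which forces $z^{a-b}<A$.
By~\eqref{eq:count} and $\theta v\le uA$,
\[
bt<(1+\theta)V_t<\tfrac32(v+uA)A^{\frac{b}{a-b}}=bT_+.
\]
Thus for $t>T_+$, the event implies $x_{1,t}\ge1-\eps$.

\emph{Part (b).} No rival earns less than $b$ per block, so
$V_t\le\pi_{-1,t}$ and the race favors the second side. Define $z>0$ by
$V_t=\frac12vz^b$. By the Race Lemma with the sides exchanged,
$U_t\le\frac32uz^a$ with probability greater than $1-8\beta$. Suppose
that this event occurs and that $x_{1,t}\ge1-\eps$. Then
$U_t\ge\theta V_t$, which forces $z^{a-b}\ge B$. By~\eqref{eq:count}
and $\theta v\ge uB$,
\[
u+v+at\ge(1+\theta)V_t\ge\tfrac12(v+uB)B^{\frac{b}{a-b}}=u+v+aT_-.
\]
Thus for $t<T_-$, the event implies $x_{1,t}<1-\eps$.
\end{proof}

\paragraph{Discussion.}
The bound on $\E[M_t^2]$ does not depend on $t$. We may therefore
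replace Chebyshev's inequality by the maximal inequality for
martingales, $\Pr(\sup_t|M_t|>y)\le\sup_t\E[M_t^2]/y^2$, and
obtain~\eqref{eq:race} for all $t$ at once. Each part of
Theorem~\ref{t:time} then holds uniformly over its range of $t$. For
example, if $\mu_1>\mu_2$, then with probability greater than
$1-8\beta$ the share of BP~1 is at least $1-\eps$ at \emph{every} block
after $T_+$.

\section{Proposer Rewards Under Proposer-Builder Separation}\label{s:pbs}

\subsection{The Builder Auction}

There are $k\ge2$ builders, whose values for a block are i.i.d.\ draws
from a distribution on $[0,\infty)$ with distribution function $F$ and
density $f$. We assume a \emph{monotone hazard rate (MHR)}: the
function $h=f/(1-F)$ is nondecreasing where $F<1$. Then $h$ is positive
on the interval $J=\{x:0<F(x)<1\}$, so the tail decays at least
exponentially and the mean is finite.

The builders bid according to the symmetric Bayes-Nash equilibrium of a
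first-price auction. Let $b^*$ be the highest bid. We use two textbook
facts about this equilibrium~\cite[Chapter~2]{krishna}: no builder bids
more than its value, and $R:=\E[b^*]$ equals the expected
second-highest value.

The selected proposer $i$ can also build a block of its own. That block
is worth $r_i\ge0$, where $r_i$ is independent of the builders' values
and is \emph{dominated by $F$}, meaning that $\Pr(r_i>x)\le1-F(x)$ for
all $x$. The proposer takes the better option, so its expected reward
when selected is $R_i=\E[\max\{b^*,r_i\}]$.

\subsection{Bounding the Ratio of Rewards}

\begin{theorem}[Ratio of Proposer Rewards; Theorem 5.1 of \cite{BGR}]\label{t:pbs}
Suppose that $k\ge2$ builders with i.i.d.\ values from an MHR
distribution $F$ bid at equilibrium, and that each proposer's own value
is independent of theirs and dominated by $F$. Then any two proposers
$i$ and $i'$ satisfy
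\[
\frac{R_i}{R_{i'}}\le\frac{H_{k+1}}{H_k-1}=1+O\left(\frac1{\log k}\right).
\]
\end{theorem}

The explicit factor is slightly smaller than the factor
$\frac{k}{k-1}\cdot\frac{H_{k+1}}{H_{k+1}-1}$ produced by the proof
in~\cite{BGR}, because $H_k-1>(k-1)/(k+1)$.

\begin{proof}
Let $Z_j$ be the largest of the first $j$ terms of an i.i.d.\ sequence
drawn from $F$. Bids are at most values and $r_i$ is dominated by $F$,
so $R\le R_i\le\E[Z_{k+1}]$ for every proposer $i$. Since $Z_j$ has
density $jF^{j-1}f$,
\begin{equation}\label{eq:gap}
g_j:=\E\left[\frac1{h(Z_j)}\right]=j\int_JF(x)^{j-1}(1-F(x))\,dx.
\end{equation}
As $Z_j\le Z_{j+1}$ and $h$ is nondecreasing, we have
$g_1\ge g_2\ge\cdots$.

Exactly one of $k$ values exceeds $x$ with probability
$kF(x)^{k-1}(1-F(x))$. Integrating over $x$ shows that $g_k$ is the
expected gap between the top two values, that is, $g_k=\E[Z_k]-R$. The
telescoping sum $1-F^k=\sum_{j=1}^kF^{j-1}(1-F)$ now gives
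\[
R+g_k=\E[Z_k]\ge\int_J(1-F(x)^k)\,dx=\sum_{j=1}^k\frac{g_j}{j}\ge H_kg_k.
\]
Hence $g_k\le R/(H_k-1)$. Finally,
$\E[Z_{k+1}]-\E[Z_k]=\int_J(F^k-F^{k+1})\,dx=g_{k+1}/(k+1)$, so
\[
\E[Z_{k+1}]\le R+\left(1+\frac1{k+1}\right)g_k\le\frac{H_{k+1}}{H_k-1}\,R.
\qedhere
\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l:eq}}\label{a:eq}

\begin{proof}
An equilibrium has at least two positive stakes: a lone staker gains by
halving its stake, and if nobody stakes, any BP gains by staking a
little. Consider a profile with at least two positive stakes and total
stake $S$. The payoff of each BP~$i$ is concave in $\pi_i$, with
derivative $\mu_ir(1-x_i)/S-c$ at this profile. The profile is
therefore an equilibrium exactly when~\eqref{eq:foc} holds with
$\lambda=cS/r$.

For a nonnegative vector $x$, condition~\eqref{eq:foc} says that
$x_i=\max\{0,1-\lambda/\mu_i\}$ for all $i$. The sum of these
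expressions decreases continuously and strictly from $n$ to $0$ as
$\lambda$ runs over $[0,\mu_1]$, and it vanishes afterward. Exactly one
$\lambda>0$ makes the sum equal to $1$. For this $\lambda$ every $x_i$
is less than $1$, so at least two are positive. Hence
$\pi=(\lambda r/c)\,x$ is an equilibrium, and there is no other.
\end{proof}

\end{document}
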